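\documentclass[10pt,twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\D}{\mathcal D}
\newcommand{\newpar}[1]{\subsubsection*{#1}}
\newcommand{\subpar}[1]{\medskip\noindent\textbf{#1.} }

\begin{document}
\title{Stability Scores of GSP:\\ A Short Proof of the Pair Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bounds of Feldman, Meir and
Tennenholtz on the number of bidder pairs that can deviate from the lower
equilibrium of the Generalized Second Price (GSP) auction. With $s$ slots,
this number is $O(s\sqrt s)$ if click-through rates and valuations are both
convex, and $\Omega(s\sqrt s)$ if both are concave. We write the condition
for a deviation in terms of the gaps between consecutive valuations. Both
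bounds then follow from one term-by-term comparison, and each refinement
for exponentially convex or concave data takes a few more lines. Two of
these refinements are exact counts. We prove them with the shape assumption
extended to the second loser, who bids truthfully, and show by example that
they can fail otherwise.
\end{abstract}

\section{Introduction}
How many coalitions can profit by leaving a given equilibrium? Feldman, Meir
and Tennenholtz~\cite{FMT} proposed this number, the \emph{stability score},
as a way to distinguish between equilibria that are all vulnerable to some
collusion. A coalition is counted if it can make one member better off and
no member worse off.

Their main application is to ad auctions. The truthful equilibrium of the
Vickrey-Clarke-Groves (VCG) auction and the lower equilibrium of GSP have the
same allocation and payments, yet their scores may differ widely. With $s$
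slots, any two of the top $s+1$ bidders can deviate in VCG. In GSP only
$O(s\sqrt s)$ pairs can, provided that click-through rates (CTRs) and
valuations are convex. This is the first part of their main theorem
\cite[Theorem~7]{FMT}, which has a counterpart for concave data
\cite[Theorem~8]{FMT}.

The square root has a simple explanation. In a pair deviation the higher
bidder drops to the slot just above her partner, who lowers the price of that
slot. With linear data, the loss from the drop is a triangular number in the
distance between the two, while the discount is worth at most about $s/2$ in
the same units. Convexity can only increase the loss and decrease the
discount, and concavity does the opposite. In this paper we turn this
explanation into a proof of both theorems.

\subsection{Related work}
\newpar{Counting deviations}
The closest work is~\cite{FMT}, which contains the only earlier proof we know
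of. The asymptotic pair bounds, the optimal deviation of a pair, and a
criterion for its profitability are all due to that paper. For two winners,
our Lemma~\ref{lem:pair} is their condition~(2) after summation by
parts.\footnote{Numbering refers to the arXiv version of~\cite{FMT}.} Their
proof of the first bound expands the equilibrium bids, passes from a weighted
to an unweighted average of valuations, applies Jensen's inequality, and cuts
the remaining range into blocks whose length depends on the pair. Four
further computations give the refinements. Our argument needs neither
averages nor blocks.

\newpar{Equilibria and collusion in ad auctions}
The model and the lower equilibrium come from Varian~\cite{Varian} and
Edelman, Ostrovsky and Schwarz~\cite{EOS}, who proved that this equilibrium
is envy-free and reproduces the VCG payments. Our formula for utilities in
terms of gaps is a discrete form of Myerson's payment
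identity~\cite{Myerson}; see~\cite{DHY} for the relation between envy-free
prices and Myerson's theory. We rederive the facts that we use. Decarolis,
Goldmanis and Penta~\cite{DGP} study collusion through a common bidding
agency, and find that in their model VCG outperforms GSP in revenue and
efficiency.

\subsection{Our contribution}
Section~\ref{sec:prelim} recalls the definition of stability scores. The proof
is in Section~\ref{sec:auctions}. It consists of one identity for envy, a
counting argument that determines the form of a deviation, and a comparison
of two sums with positive terms. It yields all three parts of each theorem,
with explicit constants. When CTRs and valuations are linear, it shows that
winners $k<j$ can deviate exactly when $(j-k)^2\le s+1-k$.

One qualification is needed. The third part of each theorem is an exact count
that includes the first loser, whose ability to collude depends on the bid
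below hers. If only the first $s+1$ valuations are constrained, as a footnote
of~\cite{FMT} stipulates, these two counts can be false. We prove them for
pairs of winners with no added assumption, and for all pairs under a boundary
condition. We also determine exactly when they hold without that condition.

As a by-product, for linear data we locate at $s^{1/4}$ the size at which
most potential coalitions become able to deviate. The bounds of~\cite{FMT}
place it between $s^{1/4}$ and $s^{1/3}$. This is the only result whose proof
is left to the appendix, and the pair bounds do not depend on it.

\section{Preliminaries}\label{sec:prelim}
\newpar{Deviations and stability scores}
Fix a game and a strategy profile. A \emph{deviation} of a coalition $S$ is a
change in the strategies of its members after which none of them has a lower
utility and at least one has a higher utility. The other players, whom we
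call \emph{outsiders}, keep their strategies. There are no side payments. The
score $\D_2$ is the number of pairs that have a deviation.

\section{Stability Scores in Ad Auctions}\label{sec:auctions}
\subsection{Ad auctions: model and notation}
There are $s\ge2$ slots with CTRs $x_1>\dots>x_s>0$, and we put $x_m=0$ for
$m>s$. There are $n>s$ bidders with valuations $v_1>\dots>v_n\ge0$ per click,
where $v_{s+1}>0$. Bids are nonnegative and are ranked in decreasing order,
with ties broken by any rule. If bidder $i$ has rank $m$ and pays $p$ per
click, her utility is $x_m(v_i-p)$. In GSP, $p$ is the bid of rank $m+1$. We
put $v_{n+1}=b_{n+1}=0$.

\subpar{The lower equilibrium}
In the lower equilibrium (LE), for $2\le i\le s+1$,
\begin{equation}\label{eq:LE}
 x_{i-1}b_i=(x_{i-1}-x_i)v_i+x_ib_{i+1}.
\end{equation}
In particular $b_{s+1}=v_{s+1}$. The remaining bids are arbitrary subject to
$b_1>b_2$ and $b_{s+1}>b_{s+2}\ge\dots\ge b_{n+1}$. For $2\le i\le s$, the bid
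$b_i$ is a proper convex combination of $v_i$ and $b_{i+1}$, so downward
induction gives $b_{i+1}<b_i<v_i$. Thus bidder $i\le s$ wins slot $i$. We call
these bidders \emph{winners}, and the others \emph{losers}.

\subpar{Gaps and envy}
Let $g_t=v_t-v_{t+1}$ be the $t$-th \emph{gap}, and let
$u_t=x_t(v_t-b_{t+1})$ be the equilibrium utility of bidder $t$.
Equation~\eqref{eq:LE} says that $u_t-u_{t+1}=g_tx_t$ for $t\le s$, and losers
have utility zero. Hence
\begin{equation}\label{eq:u}
 u_i=\sum_{t\ge i}g_tx_t .
\end{equation}
At its equilibrium price, rank $m$ would give bidder $i$ the utility
$x_m(v_i-b_{m+1})=u_m+x_m(v_i-v_m)$. Subtracting this from~\eqref{eq:u},
\begin{equation}\label{eq:envy}
 u_i-x_m(v_i-b_{m+1})=\sum_t g_t\,|x_t-x_m|,
\end{equation}
where $\min(i,m)\le t<\max(i,m)$. So \emph{at equilibrium prices, nobody gains
from another rank, and a winner strictly loses from a worse one}.

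\subsection{Deviations in VCG}
We recall the benchmark from~\cite[Proposition~4]{FMT}. Under truthful
bidding in VCG, winner $k$ pays a total of
$\sum_{t=k+1}^{s+1}(x_{t-1}-x_t)v_t$. If $k<j\le s+1$, a slightly lower report
by $j$ reduces this payment and has no effect on $j$. All $\binom{s+1}2$ such
pairs therefore have a deviation.

\subsection{Deviations in GSP}
From now on, all deviations and scores refer to the LE of GSP.

\newpar{Pair deviations: characterization}
The first lemma is no harder for general coalitions than for pairs.

\begin{lemma}\label{lem:form}
In every deviation of a coalition $S$ there are members $k<j\le s+1$ such
that $k$ receives slot $j-1$, the bidders ranked below her are exactly
$j,\dots,n$, and no member among those gains.
\end{lemma}
\begin{proof}
By~\eqref{eq:envy}, a member can gain only by receiving a slot for less than
its equilibrium price. Let $k$ be the lowest-ranked member who receives such
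a discount, and call her slot $j-1$.

Everyone below $k$ now bids less than $b_j$, so the outsiders below her have
indices greater than $j$. The members below her have rank $j$ or worse and no
discount. By~\eqref{eq:envy} they do not gain, and since they do not lose,
their indices are at least $j$. There are $n-j+1$ bidders below $k$, so they
are exactly $j,\dots,n$. It follows that $j\in S$ and $k<j$.
\end{proof}

For $k<j\le s+1$, define
\[
 L=\sum_{t=k}^{j-2}c_t\,g_t,\qquad
 c_t=\frac{x_t-x_{j-1}}{x_{j-1}-x_j},
\]
and let $P=v_j-b_{j+1}>0$ be the margin of bidder $j$. If $j$ is a winner,
then by~\eqref{eq:u},
\[
 P=\sum_{t=j}^{s}\frac{x_t}{x_j}\,g_t .
\]

\begin{lemma}\label{lem:pair}
A pair $k<j$ has a deviation if and only if $j\le s+1$ and $L<P$.
\end{lemma}
\begin{proof}
Let $j\le s+1$. By~\eqref{eq:envy}, taking slot $j-1$ at price $b_j$ lowers
the utility of $k$ by $(x_{j-1}-x_j)L$. By~\eqref{eq:LE}, reducing this price
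to $b_{j+1}$ saves her $x_{j-1}(b_j-b_{j+1})=(x_{j-1}-x_j)P$. Thus
\begin{equation}\label{eq:gain}
 x_{j-1}(v_k-b_{j+1})-u_k=(x_{j-1}-x_j)(P-L).
\end{equation}
If a pair $k<j$ deviates, then by Lemma~\ref{lem:form} we have $j\le s+1$, and
$k$ is the one who gains. She holds slot $j-1$ and pays at least $b_{j+1}$, so
$L<P$. Conversely, if $L<P$, let $j$ bid $b_{j+1}+\epsilon$ and let $k$ bid
$b_{j+1}+2\epsilon<b_j$. Then $j$ keeps her rank and price, and
by~\eqref{eq:gain} $k$ gains when $\epsilon>0$ is small.
\end{proof}

In particular the $s$ pairs of \emph{neighbors} $(k,k+1)$, $k\le s$, always
have a deviation, since for them $L=0$.

\newpar{Pair deviations: quantification}
A decreasing vector $\mathbf y$ is \emph{convex} if its drops $y_t-y_{t+1}$
are nonincreasing, and \emph{concave} if they are nondecreasing. For
$\beta>1$, it is \emph{$\beta$-convex} if each drop is at least $\beta$ times
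the next one, and \emph{$\beta$-concave} if each drop is at least $\beta$
times the previous one. As in~\cite{FMT}, these terms refer to the first $s+1$
CTRs (including $x_{s+1}=0$) and the first $s+1$ valuations. We say that the
\emph{boundary condition} holds if $b_{s+2}=v_{s+2}$ and the assumption made
on the valuations also covers $v_{s+2}$.

Call a pair $k<j$ \emph{close} if $(j-k)^2\le s+1-k$. The number of close
pairs is
\[
 Q_s=\sum_{m=1}^s\lfloor\sqrt m\rfloor=\tfrac23s\sqrt s+O(s).
\]
The only close pair that contains a loser is $(s,s+1)$.
Table~\ref{tab:results} lists the bounds that we now prove.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Further assumption & Both convex & Both concave\\ \hline
None & $O(s\sqrt s)$ & $\Omega(s\sqrt s)$\\
CTRs, ratio $\beta>1$ & $O(s\log_\beta s)$ & $\Omega(s^2)$\\
Valuations, ratio $\beta\ge2$ & $s$ & $\binom{s+1}2$\\ \hline
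\end{tabular}
\caption{The score $\D_2$, for fixed $\beta$. ``Ratio $\beta$'' means
$\beta$-convex or $\beta$-concave, according to the column. The last row
assumes the boundary condition.}\label{tab:results}
\end{table}

\begin{theorem}\label{thm:convex}
Let the CTRs and the valuations be convex.
\begin{itemize}
\item[(A)] Two winners have a deviation only if they are close. Hence
$\D_2\le Q_s+s=O(s\sqrt s)$.
\item[(B)] If the CTRs are $\beta$-convex, then $\D_2\le s(2+\log_\beta s)$.
\item[(C)] If the valuations are $\beta$-convex with $\beta\ge2$, then two
winners have a deviation only if they are neighbors. Under the boundary
condition, $\D_2=s$.
\end{itemize}
\end{theorem}
\begin{proof}
At most $s$ deviating pairs contain a loser, by Lemma~\ref{lem:pair}. Consider
then winners $k<j$, and let $h=j-k$.

(A) The numerator of $c_t$ is a sum of $j-1-t$ drops, each at least as large
as the denominator. Also, the CTRs lie on or below the chord from $(j,x_j)$ to
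$(s+1,0)$. Therefore the terms of $L$ and of $P$ satisfy, respectively,
\begin{equation}\label{eq:terms}
\begin{aligned}
 g_t&\ge g_j, & c_t&\ge j-1-t && (t\le j-2),\\
 g_t&\le g_j, & \frac{x_t}{x_j}&\le\frac{s+1-t}{s+1-j} && (t\ge j).
\end{aligned}
\end{equation}
Summing the two arithmetic progressions,
\begin{equation}\label{eq:sums}
 L\ge\frac{h(h-1)}2\,g_j,\qquad P\le\frac{s+2-j}2\,g_j .
\end{equation}
So $L<P$ implies $h(h-1)<s+2-j$. Since $j=k+h$, the last inequality is
equivalent to $h^2\le s+1-k$.

(B) If $h\ge2$, the first term of $L$ alone is at least $\beta^{h-1}g_j$,
whereas $P\le sg_j$. So a deviation requires $h\le1+\log_\beta s$.

(C) If $h\ge2$, the last term of $L$ alone is at least $g_{j-2}\ge4g_j$,
whereas $P\le(1+\frac12+\frac14+\cdots)g_j=2g_j$. Under the boundary condition
the same bounds hold for $j=s+1$, where $P=g_j$.
\end{proof}

\begin{theorem}\label{thm:concave}
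Let the CTRs and the valuations be concave.
\begin{itemize}
\item[(A)] Every close pair has a deviation. Hence
$\D_2\ge Q_s=\Omega(s\sqrt s)$.
\item[(B)] If the CTRs are $\beta$-concave, then every pair
$k<j\le\frac{\beta-1}{\beta+1}s$ has a deviation. Hence $\D_2=\Omega(s^2)$ for
fixed $\beta>1$.
\item[(C)] If the valuations are $\beta$-concave with $\beta\ge2$, then every
pair of winners has a deviation. Under the boundary condition,
$\D_2=\binom{s+1}2$.
\end{itemize}
\end{theorem}
\begin{proof}
For winners $k<j$, concavity reverses all four bounds in~\eqref{eq:terms}, and
thus both bounds in~\eqref{eq:sums}.

(A) By the reversed~\eqref{eq:sums}, close winners have $L<P$. The remaining
close pair consists of neighbors.

(B) Now $c_t\le\beta^{-1}+\beta^{-2}+\dots=\frac1{\beta-1}$, so in the stated
range $L\le\frac{j}{\beta-1}g_j\le\frac{s-j}2g_j<P$.

(C) The term of $L$ with $t=j-1-m$ has $c_t\le m$ and $g_t\le2^{-m-1}g_j$. So
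$L<g_j\sum_{m\ge1}m2^{-m-1}=g_j\le P$. Under the boundary condition the same
bounds hold for $j=s+1$, where $P=g_j$.
\end{proof}

This completes the proof of the pair bounds. For linear data both theorems
apply, and $\D_2=\frac23s\sqrt s+O(s)$.

\subpar{The first loser}
The proofs of both parts (C) in~\cite{FMT} apply the shape assumption to
$v_j-v_{j+1}$, which for $j=s+1$ involves $v_{s+2}$. Some assumption of this
kind is unavoidable. Take $s=2$, $n=4$, CTRs $(2,1,0)$ and $b_4=v_4=0$. By
Lemma~\ref{lem:pair}, the pair $(1,3)$ has a deviation if and only if
$v_1-v_2<v_3$. The valuations $(7,5,4)$ are $2$-convex, but give $\D_2=3>s$.
The valuations $(4,3,1)$ are $2$-concave, but give $\D_2=2<\binom{s+1}2$.

Lemma~\ref{lem:pair} also says exactly what is required. For $j=s+1$, the sum
$L$ decreases with $k$, while $P$ does not depend on $k$. Thus, without the
boundary condition and for any $b_{s+2}$, the count in
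Theorem~\ref{thm:convex}(C) holds if and only if
\[
 g_{s-1}(x_{s-1}-x_s)\ge x_s(v_{s+1}-b_{s+2}),
\]
and the count in Theorem~\ref{thm:concave}(C) holds if and only if
\[
 \sum_{t=1}^{s-1}g_t(x_t-x_s)<x_s(v_{s+1}-b_{s+2}).
\]

\newpar{Deviations of more than two agents}
Let $n\ge2s$ and $2\le r\le s$. Following~\cite{FMT}, a \emph{potential
coalition} of size $r$ consists of $t\ge1$ winners and the first $r-t$ losers.
There are $M_r=\sum_{t=1}^r\binom st$ of them, and $\D_r$ denotes the number
that have a deviation.

\begin{proposition}\label{prop:large}
If the CTRs and the valuations are convex, then $\D_r/M_r=O(r^2/\sqrt s)$. If
both are concave, then as $s\to\infty$, uniformly in $r$,
\[
 \frac{\D_r}{M_r}\ge
 \bigl(1-O(s^{-1/2})\bigr)\bigl(1-e^{-\Omega(r^2/\sqrt s)}\bigr).
\]
\end{proposition}

The first bound is that of~\cite[Proposition~10]{FMT}, and the second has
$r^2$ in place of their $r\sqrt r$. For linear data, $\D_r/M_r$ therefore
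tends to $0$ if $r=o(s^{1/4})$, and to $1$ if $r=\omega(s^{1/4})$.

\section{Discussion and future work}
The criterion $L<P$ weighs the gaps above the lower partner against the gaps
below her, with weights that depend only on the CTRs. Each shape assumption
bounds either the gaps or the weights, one term at a time. This is why the
convex and concave theorems have a common proof.

\subpar{Mixed shapes}
If one vector is convex and the other concave, the bounds in~\eqref{eq:terms}
point in opposite directions, and our comparison gives no estimate.
Lemma~\ref{lem:pair} assumes no shape, so it remains available for particular
families of this kind.

\subpar{Other equilibria}
Lemma~\ref{lem:form} uses the fact that a winner strictly loses from a worse
slot at its equilibrium price. This fails in the upper equilibrium of GSP,
where she is indifferent to moving down by one slot. It would be interesting
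to find an equally short treatment of all envy-free equilibria.

\onecolumn
\appendix
\section{Appendix: Proof of Proposition~\ref{prop:large}}
We may assume that $s$ is large. Since
$\binom s{t-1}=\frac t{s-t+1}\binom st$, summing over $2\le t\le r$ gives
\begin{equation}\label{eq:M}
 M_{r-1}\le\frac r{s-r+1}\,M_r .
\end{equation}
Note that $M_{r-1}$ is also the number of potential coalitions of size $r$
that contain a loser.

\begin{proof}[Proof of the upper bound]
We use a union bound, as in~\cite{FMT}. The claim is trivial for $r>\sqrt s$.
Otherwise, by~\eqref{eq:M}, only an $O(r/s)$ fraction of the potential
coalitions contain a loser. Let $S$ be a deviating coalition of winners, and
take $k<j$ from Lemma~\ref{lem:form}. If $j+1\in S$, then $S$ contains
neighbors. If not, $k$ pays at least $b_{j+1}$ and does not lose. Then
\eqref{eq:gain} gives $L\le P$, and \eqref{eq:sums} gives
$(j-k)^2\le s+2-k\le s+1$. In either case $S$ has two members at distance at
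most $\sqrt{s+1}$. The number of such sets is at most
\[
 s\sqrt{s+1}\binom{s-2}{r-2}=\frac{r(r-1)\sqrt{s+1}}{s-1}\binom sr
 =O\!\left(\frac{r^2}{\sqrt s}\right)M_r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
The deviation constructed in Lemma~\ref{lem:pair} harms nobody: every bidder
other than $k$ keeps or improves her slot, if she has one, and her price per
click does not rise. By Theorem~\ref{thm:concave}(A), every coalition that
contains a close pair therefore has a deviation.

Give winner $i$ the label $\lceil2\sqrt{s+1-i}\,\rceil$, an integer between
$1$ and $q=\lceil2\sqrt s\,\rceil$. Winners $k<j$ with equal labels are close.
Indeed, for $m=s+1-k$ and $m'=s+1-j$ we have $\sqrt m-\sqrt{m'}<\frac12$, so
$j-k=m-m'<\sqrt m$. Hence the winners in a coalition with no deviation have
distinct labels.

If $r>q$, there are at most $M_q$ such potential coalitions, and
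by~\eqref{eq:M},
$M_q\le\frac{q+1}{s-q}M_{q+1}=O(s^{-1/2})M_r$. This proves the claim.

If $r\le q$, then \eqref{eq:M} gives $\binom sr\ge(1-O(s^{-1/2}))M_r$, so it
suffices to consider coalitions of winners. Maclaurin's
inequality~\cite[Theorem~52]{HLP} states that the $r$-th elementary symmetric
polynomial of $q$ nonnegative numbers with sum $s$ is at most
$\binom qr(s/q)^r$. Applied to the sizes of the label classes, it shows that
the fraction of $r$-sets of winners with distinct labels is at most
\[
 \frac{\binom qr(s/q)^r}{\binom sr}
 =\prod_{t=0}^{r-1}\frac{1-t/q}{1-t/s}
 \le\prod_{t=0}^{r-1}\Bigl(1-\frac tq+\frac ts\Bigr)
 \le\exp\Bigl(-\binom r2\Bigl(\frac1q-\frac1s\Bigr)\Bigr)
 =e^{-\Omega(r^2/\sqrt s)} .\qedhere
\]
\end{proof}
\end{document}
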